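# A short proof that supporting polyhedra determine the coefficients in discrepancy-based scenario reduction

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 90C15.

*Key words and phrases.* Stochastic programming, scenario reduction, polyhedral discrepancy, supporting polyhedra.

**Abstract**

Consider a finitely supported distribution, a fixed set of retained scenarios, and the discrepancy over polyhedra with finitely many prescribed facet normals. Henrion, Küchler and Römisch proved that the so-called supporting polyhedra determine the index sets and the upper coefficients of the linear program for the optimal weights. We give a short, self-contained proof of this theorem by induction on the number of points to be excluded. The proof needs no perturbation, no enlargement of polyhedra and no general position assumption. The known formula for the lower coefficients is included.

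## 1 Introduction

In a two-stage stochastic program with mixed-integer recourse, every scenario brings its own integer variables. One therefore tries to replace the given distribution $\mathbb P$ by a distribution $\mathbb Q$ carried by a few of its scenarios. For random right-hand sides, stability theory [10] suggests measuring the error by a discrepancy

$$\alpha_{\mathcal B}(\mathbb P,\mathbb Q):=\sup_{B\in\mathcal B}|\mathbb P(B)-\mathbb Q(B)|,$$

where $\mathcal B$ consists of polyhedra whose facet normals belong to a fixed finite set.

If $\mathbb P$ has finite support and the retained scenarios are given, the best weights for $\mathbb Q$ solve a linear program. Its data are defined in terms of the infinite class $\mathcal B$. Extending their work on cells [5], Henrion, Küchler and Römisch showed that the index sets and upper coefficients can be read off from finitely many *supporting* polyhedra [4, Proposition 3.2 and Corollary 3.3]. This is the main theorem of [4] and the basis of its redistribution algorithm.

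The proof in [4] works from the inside outwards. An optimal polyhedron is first inflated so that its scenarios become interior points. Its facets are then moved in turn, each up to a supremum. A perturbation argument finds a blocking scenario for each facet that stops, and the resulting strict inequalities are tracked through the later moves. The converse direction uses two more perturbations.

This argument can be condensed by using maximal empty boxes and orthants. These are familiar in computational geometry [2, 6, 9], and they appear as local upper bounds in multiobjective optimization [3, 7]. The critical boxes for the star discrepancy [1] are closely related. That route is the shortest earlier one we know, and it still has three stages: pass to a strictly larger admissible polyhedron, extend it to a maximal one, and move each finite bound once more to deduce that a point blocks it.

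We replace these stages by a single induction, which starts from the whole space and meets only supporting polyhedra. Given a polyhedron and finitely many points outside it, we choose a violated inequality and set aside the points that violate it most. Once the other points have been excluded, at most one further cut is needed. The point that makes this cut necessary also supports it.

The closest precedents are algorithms that list all maximal empty orthants. Kaplan, Rubin, Sharir and Verbin [6] insert the points in the order of one fixed coordinate. Klamroth, Lacour and Vanderpooten [7, Section 4] lower one bound to a new point and keep the other defining points, subject to a comparison with those points (see also [8, Theorem 2.1]). Our cut is an update of this kind. What we add is the order of the points: the direction is chosen anew at each step, from the polyhedron to be enclosed. Then the comparison and the enclosure both hold automatically, and we follow one polyhedron instead of the family of all maximal ones. No result of the cited papers is used in the proofs.

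Section 2 fixes the notation and defines the coefficients. Section 3 contains the induction and derives the theorem.

## 2 Scenario Reduction

Let $\xi^1,\dots,\xi^N\in\mathbb R^s$ be distinct, let $\mathbb P=\sum_{i=1}^Np_i\delta_{\xi^i}$ be a probability measure with all $p_i>0$, and let $\eta=\{\xi^1,\dots,\xi^n\}$, $1\le n\le N$, be the set of retained scenarios.

Let $M$ be a matrix with nonzero, pairwise linearly independent rows $m^1,\dots,m^k\in\mathbb R^s$, $k\ge1$. We denote by $\mathcal B$ the class of all sets

$$[\underline a,\bar a]:=\{x\in\mathbb R^s:\underline a\le Mx\le\bar a\},\qquad \underline a,\bar a\in(\mathbb R\cup\{\pm\infty\})^k,\quad \underline a\le\bar a. \tag{1}$$

It contains $\mathbb R^s$ and, since the bounds may all be $+\infty$, also $\emptyset$. If the rows are the facet normals of the unit cube and of the cone generated by the recourse matrix $W$, this is the class $\mathcal B_{\mathrm{poly}(W)}$ as used in [4, (23) and (28)].

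For $A\subseteq\mathbb R^s$ we write $J(A):=\{j\in\{1,\dots,n\}:\xi^j\in A\}$. The *reduced system of critical index sets* is

$$\mathcal I^*_{\mathcal B}:=\{J(C):C\in\mathcal B\}.$$

The *upper* and *lower coefficients* of $J\in\mathcal I^*_{\mathcal B}$ are

$$\gamma^J:=\max\{\mathbb P(C):C\in\mathcal B,\ J(C)=J\},\qquad \gamma_J:=\min\{\mathbb P(C):C\in\mathcal B,\ J(C)=J\}. \tag{2}$$

Both extrema are attained, because $\mathbb P$ takes finitely many values. These are the quantities of [4, (21)].

A probability measure $\mathbb Q=\sum_{j=1}^nq_j\delta_{\xi^j}$ satisfies $\mathbb Q(C)=\sum_{j\in J(C)}q_j$. Grouping the sets $C\in\mathcal B$ according to $J(C)$, we see that minimizing $\alpha_{\mathcal B}(\mathbb P,\mathbb Q)$ over the weights amounts to the linear program

$$\min\Big\{t:\ q\ge0,\ \sum_{j=1}^nq_j=1,\ \ \gamma^J-t\le\sum_{j\in J}q_j\le\gamma_J+t\ \ (J\in\mathcal I^*_{\mathcal B})\Big\}.$$

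## 3 Determining the coefficients

We begin with [4, Definition 3.1], stated without its index vectors.

**Definition 3.1.** *A polyhedron $[\underline a,\bar a]\in\mathcal B$ is* supporting *if, for each $l$, every finite one of the two bounds $\underline a_l,\bar a_l$ equals $\langle m^l,\xi\rangle$ for some $\xi\in\eta$ with*

$$\underline a_j<\langle m^j,\xi\rangle<\bar a_j\quad\text{for all }j\ne l.$$

*The finite set of supporting polyhedra is denoted by $\mathcal P$.*

To treat upper and lower bounds alike, put $V:=\{\pm m^1,\dots,\pm m^k\}$ and

$$U(b):=\{x\in\mathbb R^s:\langle v,x\rangle<b_v\text{ for all }v\in V\},\qquad b\in(\mathbb R\cup\{+\infty\})^V.$$

A *contact point* of the bound $b_v$ is a point $y$ with

$$\langle v,y\rangle=b_v\quad\text{and}\quad\langle w,y\rangle<b_w\ \text{ for all }w\in V\setminus\{v\}. \tag{3}$$

We say that $b$ is *supported by* a set $E$ if each finite bound $b_v$ has a contact point in $E$.

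If $b$ is supported by a subset of $\eta$, then $U(b)$ is the interior of a supporting polyhedron. Indeed, set $\bar a_l:=b_{m^l}$ and $\underline a_l:=-b_{-m^l}$. Condition (3) gives $\underline a\le\bar a$ and the inequalities of Definition 3.1. Moreover, $\operatorname{int}[\underline a,\bar a]=U(b)$, since $V$ is finite and $0\notin V$.

The following lemma is the core of the proof.

**Lemma 3.2.** *Let $C\in\mathcal B$ and let $E\subset\mathbb R^s\setminus C$ be finite. Then there is a vector $b$ supported by $E$ such that $U(b)$ contains $C$ and is disjoint from $E$.*

*Proof.* We use induction on $|E|$. If $E=\emptyset$, take all bounds equal to $+\infty$. Otherwise, some point of $E$ violates one of the inequalities defining $C$. If $v\in V$ is the outer normal of that inequality, then

$$C\subseteq H:=\{x:\langle v,x\rangle<t\},\qquad\text{where } t:=\max_{z\in E}\langle v,z\rangle.$$

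The set $E\cap H$ is smaller than $E$. Let $b$ be the vector that the induction hypothesis provides for it. If $U(b)$ is disjoint from $E$, we are done.

If not, choose $y\in U(b)\cap E$. Then $y\notin H$, so $t=\langle v,y\rangle<b_v$. Lower $b_v$ to $t$. This replaces $U(b)$ by $U(b)\cap H$, which contains $C$ and is disjoint from $E$. The new bound has the contact point $y$, because $y\in U(b)$. The other finite bounds keep their contact points from $E\cap H$, because these lie in $H$. □

For the converse direction we use the bounding polyhedron from the proof of [4, Proposition 3.4]. For finite $S\subset\mathbb R^s$ let

$$K(S):=\{x:\langle v,x\rangle\le\max_{z\in S}\langle v,z\rangle\text{ for all }v\in V\},\qquad K(\emptyset):=\emptyset.$$

Then $S\subseteq K(S)\in\mathcal B$, and every strict or weak linear inequality with normal in $V$ that holds on $S$ also holds on $K(S)$.

Given $B\in\mathcal B$, apply this to $S=\{\xi^1,\dots,\xi^N\}\cap\operatorname{int}B$. We get $S\subseteq K(S)\subseteq\operatorname{int}B$, so $\operatorname{int}B$ contains the same scenarios as the member $K(S)$ of $\mathcal B$. Hence

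$$J(\operatorname{int}B)\in\mathcal I^*_{\mathcal B}\quad\text{and}\quad\mathbb P(\operatorname{int}B)\le\gamma^{J(\operatorname{int}B)}\qquad\text{for all }B\in\mathcal B. \tag{4}$$

We can now prove the two statements that form the main theorem of [4].

**Proposition 3.3** ([4, Proposition 3.2]). *For every $J\in\mathcal I^*_{\mathcal B}$ there is a supporting polyhedron $B$ with*

$$\eta\cap\operatorname{int}B=\{\xi^j:j\in J\}\quad\text{and}\quad\mathbb P(\operatorname{int}B)=\gamma^J.$$

*Proof.* Let $C$ attain the maximum in (2). Lemma 3.2 with $E=\eta\setminus C$ gives $B\in\mathcal P$ with $C\subseteq\operatorname{int}B$ and $J(\operatorname{int}B)=J(C)=J$. By (4),

$$\gamma^J=\mathbb P(C)\le\mathbb P(\operatorname{int}B)\le\gamma^J. \qquad\square$$

**Corollary 3.4** ([4, Corollary 3.3]). *We have*

$$\begin{aligned}\mathcal I^*_{\mathcal B}&=\{J(\operatorname{int}B):B\in\mathcal P\},\\ \gamma^J&=\max\{\mathbb P(\operatorname{int}B):B\in\mathcal P,\ J(\operatorname{int}B)=J\}\qquad(J\in\mathcal I^*_{\mathcal B}).\end{aligned}$$

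*Proof.* Proposition 3.3 gives "$\subseteq$" and "$\le$", and (4) gives "$\supseteq$" and "$\ge$". □

For completeness we add the lower coefficients. Here the argument is that of [4], in abbreviated form.

**Proposition 3.5** ([4, Proposition 3.4]). *For every $J\in\mathcal I^*_{\mathcal B}$, with $\min\emptyset=+\infty$ and $\max\emptyset=-\infty$,*

$$\gamma_J=\mathbb P\Big(\Big\{x:\min_{j\in J}\langle m^l,\xi^j\rangle\le\langle m^l,x\rangle\le\max_{j\in J}\langle m^l,\xi^j\rangle,\ l=1,\dots,k\Big\}\Big).$$

*Proof.* The set on the right is $K(S)$ for $S=\{\xi^j:j\in J\}$. If $C$ attains the minimum in (2), then $S\subseteq K(S)\subseteq C$. Thus $J(K(S))=J$ and $\gamma_J\le\mathbb P(K(S))\le\mathbb P(C)=\gamma_J$. □

Finally, a small example shows why ties need no separate treatment in Lemma 3.2.

**Example 3.6.** Let $M$ be the $2\times2$ identity matrix, $C=\{(0,0)\}$ and $E=\{(0,1),(2,0),(2,3)\}$. For $v=(1,0)$, the points $(2,0)$ and $(2,3)$ are tied and are set aside together. The remaining point $(0,1)$ leads to $U(b)=\{x:x_2<1\}$. This half-plane already excludes $(2,3)$ but contains $y=(2,0)$. The cut gives $\{x:x_1<2,\ x_2<1\}$, with contact points $(2,0)$ and $(0,1)$. The tied point $(2,3)$ is not a contact point, and it cannot be selected because $y$ is chosen in $U(b)$.
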